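\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{asm}{Assumption}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\N}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Locally Adaptive Catalyst and the Optimal Complexity\\ of Convex Optimization under Sublevel-Set Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Adaptive Catalyst of Ivanova et al.\ accelerates a black-box method with speed constant $C$ to the complexity $\tilde O(C\chi\sqrt{L_fR^2/\eps})$. Here $L_f$ is a global smoothness constant, and $\chi$ grows polynomially with the error of the user's bounds on $L_f$. We construct an envelope that needs no problem parameter, not even $C$, and has complexity
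\[
O\Bigl(CR\Bigl(\int_\eps^{\Delta_0}\frac{L(s)}{s^2}\,ds+\frac{L(\Delta_0)}{\Delta_0}\Bigr)^{1/2}\Bigr)
\]
after one initial line search. In this bound $\Delta_0$ is the initial gap and $L(s)$ is the smoothness constant on the sublevel set $\{f\le f_\star+s\}$. Thus $\chi$ and the logarithmic factors disappear, and local constants replace the global one. Given a bound on the initial distance $R$, a warm start improves the estimate further. A lower bound for randomized first-order algorithms matches the improved estimate for every nondecreasing $L(\cdot)$, up to absolute constants and a factor $4$ in the initial gap. In particular, for small $\eps$ the complexity of convex $(H_0,H_1)$-smooth minimization is
\[
\Theta\Bigl(\sqrt{H_0R^2/\eps}+\min\Bigl\{\sqrt{H_1R^2\ln(1+H_1\Delta_0/H_0)},\ (H_1R^2)^{3/5}\Bigr\}\Bigr).
\]
\end{abstract}

\section{Introduction}

A convex optimization method can be accelerated without looking inside it. It suffices to apply it to the regularized subproblems of an accelerated proximal point scheme \cite{guler}. This construction, known as Catalyst \cite{lin15,lin18,frostig}, has one critical input: the regularization parameter, which has to match the smoothness of the objective.

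Ivanova et al.\ \cite{ivanova} based Catalyst on the Monteiro--Svaiter scheme \cite{ms}, which has a checkable inner stopping rule and lets the parameter vary. Their main theorem assumes that $\nabla f$ is globally $L_f$-Lipschitz and that bounds $L_d\le L_f\le L_u$ are given. For an inner method with speed constant $C_n$ it gives the complexity
\begin{equation}\label{eq:old}
\tilde O\Bigl(C_n\,\chi\sqrt{L_fR^2/\eps}\Bigr),\qquad
\chi=\max\Bigl\{\sqrt{L_u/L_f},\sqrt{L_f/L_d}\Bigr\}.
\end{equation}
They also remove the logarithms when $L_f$ is known and the inner method is deterministic. RECAPP \cite{recapp} removes them under a weaker inner criterion, with a fixed regularization parameter supplied by the user. Multiplicative rules for adjusting the parameter appear in \cite{paquette,carmon}.

Even with perfect tuning, \eqref{eq:old} charges the worst curvature of $f$ at the finest accuracy. It does not explain the gain that one expects from adaptivity when curvature decreases along the way, as in the example $f(x)=x^4$ raised in \cite{ivanova}. A natural model of this situation is a \emph{profile} $L(s)$, which bounds the curvature on the set $\{f\le f_\star+s\}$. The affine case $L(s)=H_0+H_1s$ is called $(H_0,H_1)$-smoothness \cite{liu,alimisis}.

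The two closest results on profiles concern direct methods rather than envelopes. Kuruzov et al.\ \cite{kuruzov} give a parameter-free proximal gradient method whose cost is a sum over the dyadic levels $s_j$ of a monotone energy. Their method also exploits growth of $f$, and their sum is sharp on regular classes with prescribed growth. Without a growth condition its leading term is $R\sum_j\sqrt{L(s_j)/s_j}$. For the affine profile with known parameters, Lobanov \cite{lobanov} obtains the leading terms $R\sqrt{H_0/\eps}+R\sqrt{H_1}\ln(\Delta_0/\eps)$, and $n$ times this for a coordinate method. He also proves a lower bound of order $\sqrt{H_1R^2}/\ln^{3/2}(H_1R^2)$ for linear-span methods.

Our approach can be summarized as follows. \textbf{We damp the Monteiro--Svaiter scheme so that the value of the auxiliary problem at the current iterate never increases. The inner method then has to work only on a shrinking sublevel set, and all levels share a single budget of order $R^2$.}

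In Section~\ref{sec:main} we describe the envelope and prove the main result, Theorem~\ref{thm:main}. The shared budget leads to a cost of order $CR(\sum_jL(s_j)/s_j)^{1/2}$. This is the Euclidean norm of the costs of the individual levels instead of their sum. It holds for a black-box inner method of unknown speed $C$, and it is always $O(C\sqrt{L_fR^2/\eps})$. For randomized inner methods the confidence level enters only through an additive term. Corollary~\ref{cor:warm} adds a warm start that makes the bound uniform in the initial gap.

In Section~\ref{sec:app} we apply the envelope to steepest descent, coordinate descent and alternating minimization. In Section~\ref{sec:lower} we prove the matching lower bound. It closes the gap between the full-gradient bounds of \cite{lobanov} and produces the exponent $3/5$ stated in the abstract.

Several tools are borrowed. The stopping test is from \cite{ms}, and its reduction to relative accuracy $1/5$ in the argument is from \cite{ivanova}. That extra damping makes the weighted gaps and velocities summable is known for Nesterov's method \cite{cd,ap}; Lemma~\ref{lem:step} is a version for inexact proximal steps of arbitrary varying length. Sharing time among geometric cutoffs goes back to \cite{luby}. The lower bound starts from smoothed maxima of affine functions \cite{gn} and random rotations \cite{ws}. Its new element is a smoothing that respects a different constant at every level.

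\section{The Main Scheme}\label{sec:main}

We minimize a differentiable convex function $f:\R^n\to\R$ that has a minimizer $x_\star$ and minimum $f_\star$. Norms are Euclidean, and $O(\cdot)$ hides only absolute constants. Let $x^0$ be the starting point, $R\ge\|x^0-x_\star\|$, $\Delta_0=f(x^0)-f_\star$ and $0<\eps<\Delta_0$. Put
\[
S(s)=\{x: f(x)\le f_\star+s\},\qquad F_{\lambda,x}(y)=f(y)+\tfrac\lambda2\|y-x\|^2 .
\]
A \emph{profile} is a nondecreasing function $L:(0,\infty)\to(0,\infty)$.

\begin{asm}\label{as:f}
There are a profile $L$ and a number $K\ge1$ such that $\nabla f$ is $KL(s)$-Lipschitz on $S(s)$ for all $0<s\le\Delta_0$. We write $L_f=KL(\Delta_0)$.
\end{asm}

The main case is $K=1$. Larger $K$ is useful for coordinate methods, whose speed is governed by a constant smaller than the Lipschitz constant of the gradient.

\begin{asm}\label{as:M}
There is $C\ge1$ for which the inner method $\M$ has the following property. Let $0<s\le\Delta_0$, $\lambda\ge L(s)$, $F=F_{\lambda,x}$, $F(u)\le f_\star+s$ and $T\ge C$. Then the output $w$ of $T$ iterations of $\M$ on $F$, started at $u$, satisfies
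\[
F(w)-\min F\le \frac{F(u)-\min F}{50K^3}
\]
with probability at least $0.99$, conditionally on everything that precedes the call. In all other cases $\M$ may return any point.
\end{asm}

\begin{rmk}\label{rmk:old}
These assumptions cover the setting of \cite{ivanova}. There $L\equiv L_f$, $K=1$, and a deterministic $\M$ has error $O(L_F\|u-\hat y\|^2)\exp(-\lambda T/(C_nL_F))$, where $L_F=L_f+\lambda$ and $\hat y$ minimizes $F$. For $\lambda\ge L_f$, strong convexity bounds this by $O(e^{-T/(2C_n)})(F(u)-\min F)$. Hence $C=O(C_n)$. The same holds for a rate in expectation, by Markov's inequality. The high-probability form of the assumption in \cite{ivanova} has an extra factor $\ln(T/\delta)$, and taken literally it gives $C=O(C_n\ln\ln(16+C_n))$.
\end{rmk}

Our bounds are expressed through
\begin{equation}\label{eq:defs}
I(s)=\int_\eps^s\frac{L(v)}{v^2}\,dv+\frac{L(s)}s,\qquad
\rho(s)=\int_0^s\frac{dv}{\sqrt{vL(v)}},\qquad
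\N=R\sqrt{I(\Delta_0)} .
\end{equation}
For $s\ge\eps$ we have $I(s)=\int_\eps^\infty L(\min\{v,s\})v^{-2}dv$. So $I$ is nondecreasing and $I(s)\le L(s)/\eps$.

We begin with two elementary lemmas.

\begin{lem}\label{lem:geom}
(a) Let $\varphi:\R\to\R$ be convex and differentiable with $\varphi'(0)=-\gamma<0$, and let $\varphi'$ be $M$-Lipschitz on $\{\varphi\le\varphi(0)\}$. Then $\varphi(r)\le\varphi(0)-r\gamma/2$ for $0\le r\le\gamma/M$.

(b) If $K=1$, then $\rho(f(x)-f_\star)\le\sqrt2\,\|x-x_\star\|$ for all $x\in S(\Delta_0)$.
\end{lem}

\begin{proof}
(a) The numbers $r\ge0$ with $\varphi(r)\le\varphi(0)$ form an interval with right end $\bar r>0$. On it, $\varphi(r)\le\varphi(0)-r\gamma+Mr^2/2$. If $\bar r$ is finite, then $\varphi(\bar r)=\varphi(0)$, which forces $\bar r\ge2\gamma/M$. The claim follows.

(b) By (a), at a point with gap $v\in(0,\Delta_0]$ we have $\|\nabla f\|^2\le2vL(v)$. On the part of $[x_\star,x]$ where the gap $v$ is positive, its derivative with respect to arc length therefore lies in $(0,\sqrt{2vL(v)}]$. Changing the variable from arc length to $v$ gives the claim.
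\end{proof}

\begin{lem}\label{lem:init}
From any guess $\hat L>0$, using $O(1+|\ln(\hat L/L_f)|+\ln(L_fR^2/\eps))$ gradients, one can compute $t_0>0$ with
\begin{equation}\label{eq:t0}
1/(4L_f)\le t_0^2\le 2R^2/\Delta_0 .
\end{equation}
If $R$ is known, one may instead take $t_0^2=R/\|\nabla f(x^0)\|$.
\end{lem}

\begin{proof}
Let $g=\nabla f(x^0)$. We have $\Delta_0/R\le\|g\|\le L_fR$, which proves the last claim. Say that $a>0$ \emph{passes} if $\ip{\nabla f(x^0-ag)}{g}\ge\|g\|^2/2$. The left side is nonincreasing in $a$. Every $a\le1/(2L_f)$ passes, since $x^0-ag\in S(\Delta_0)$ by Lemma~\ref{lem:geom}(a). If $a$ passes, then $\Delta_0\ge a\|g\|^2/2$, so $a\le2R^2/\Delta_0$. Starting from $1/\hat L$, double or halve $a$ until $a$ passes and $2a$ does not. Then $t_0^2=a$ satisfies \eqref{eq:t0}, and the number of tests is $O(1+|\ln(a\hat L)|)$.
\end{proof}

The state of the envelope is a triple $(y,z,t)$, initially $(x^0,x^0,t_0)$. It changes only through Algorithm~\ref{alg:trial}. The damping comes from the slow growth of $t$.

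\begin{algorithm}[ht]
\caption{$\mathrm{Trial}(h,T)$, for $0<h\le t/2$ and an integer $T\ge1$}\label{alg:trial}
\begin{algorithmic}
\State Set $\lambda=h^{-2}$, \ $x=y+\frac ht(z-y)$, \ $F=F_{\lambda,x}$.
\State Run $\M$ on $F$ for $T$ iterations from $x$, and for $T$ iterations from $y$.
\If{one of the two outputs $w$ satisfies $\|\nabla F(w)\|\le\frac\lambda2\|w-x\|$}
\State \emph{accept}: $(y,z,t)\gets(w,\ z-ht\nabla f(w),\ t+h/40)$
\Else
\State \emph{reject}: leave the state unchanged
\EndIf
\end{algorithmic}
\end{algorithm}

Define the energy and the potential of a state by
\[
E=f(y)-f_\star+\frac{\|z-y\|^2}{2t^2},\qquad
P=\tfrac12\|z-x_\star\|^2+2t^2(f(y)-f_\star)+\tfrac12\|z-y\|^2 .
\]
For every $h$, the auxiliary function of Algorithm~\ref{alg:trial} satisfies $F(y)=f_\star+E$.

\begin{lem}\label{lem:step}
An accepted trial produces a state $(y_+,z_+,t_+)$ with $E_+\le E$ and $P_+\le P-2(t_+^2-t^2)E$.
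\end{lem}

\begin{proof}
Let $\Delta$ and $\Delta_+$ be the gaps at $y$ and at $y_+=w$. Put
\[
\theta=\frac ht,\quad g=\nabla f(w),\quad d=w-x,\quad e=d+h^2g,\quad p=\frac{z-y}t,\quad
X=\frac{\|p-hg\|^2}2,\quad Z=\frac{\|d\|^2}{2h^2}.
\]
The acceptance test says that $\|e\|\le\|d\|/2$. Hence
\begin{equation}\label{eq:ms}
\ip gd\le-\tfrac{h^2}2\|g\|^2-\tfrac34Z,\qquad h^2\|g\|\le\tfrac32\|d\| .
\end{equation}
Convexity gives $\Delta_+-\Delta\le\ip g{hp+d}$. With \eqref{eq:ms} this yields $\Delta_++X+\frac34Z\le E$. Next,
\[
\frac{z_+-w}t=(1-\theta)(p-hg)-\theta\,\frac eh,
\qquad\text{so}\qquad
\frac{\|z_+-w\|^2}{2t^2}\le(1-\theta)X+\frac\theta4Z .
\]
Also $\|p\|\le\|p-hg\|+\frac3{2h}\|d\|$, so $\|p\|^2\le8(X+Z)$ by Cauchy--Schwarz. Since $\theta\le1/2$, we obtain
\begin{equation}\label{eq:energy}
\Delta_++\frac{\|z_+-w\|^2}{2t^2}\le E-\theta(X+Z)\le E-\frac\theta8\|p\|^2 .
\end{equation}
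As $t_+\ge t$, this proves $E_+\le E$.

The identity $\theta(z-x_\star)=-d+(1-\theta)(w-y)+\theta(w-x_\star)$, convexity and \eqref{eq:ms} give
$\theta\ip g{z-x_\star}\ge\frac{h^2}2\|g\|^2+\Delta_+-(1-\theta)\Delta$. Therefore
\[
\tfrac12\|z_+-x_\star\|^2+t^2\Delta_+\le\tfrac12\|z-x_\star\|^2+(1-\theta)t^2\Delta .
\]
Adding $t^2$ times \eqref{eq:energy}, we get $P_+\le P-\frac\theta4t^2E+2(t_+^2-t^2)\Delta_+$. It remains to use $\Delta_+\le E$ and $t_+^2-t^2\le\theta t^2/16$.
\end{proof}

Let $t_k,E_k$ denote the values after $k$ accepted trials, and let $h_k$ be the step of the next accepted trial. The next lemma bounds the total length of the steps, each measured in its local scale.

\begin{lem}\label{lem:budget}
If $E_i>\eps$ for all $i<k$, then
\[
t_k\le\frac{3R}{\sqrt\eps},\qquad
t_0\sqrt{L(\Delta_0)}+\frac1{40}\sum_{i<k}h_i\sqrt{L(E_i)}\le5\N .
\]
\end{lem}

\begin{proof}
Let $\mathcal E(t)$ equal $E_0=\Delta_0$ on $[0,t_0)$ and $E_i$ on $[t_i,t_{i+1})$. This function is nonincreasing. Lemma~\ref{lem:step} and \eqref{eq:t0} give
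\[
\int_0^{t_k}2t\,\mathcal E(t)\,dt\le t_0^2\Delta_0+\tfrac12P_0\le\tfrac{17}4R^2,
\]
which proves the first claim. Consider the levels $s_j=2^{-j}\Delta_0>\eps$, $j\ge0$. Let $l_j$ be the length of the interval on which $s_j/2<\mathcal E\le s_j$. The integral of $2t$ over this interval is at least $l_j^2$, so $\sum_js_jl_j^2\le\frac{17}2R^2$. Moreover,
\[
\sum_j\frac{L(s_j)}{s_j}\le2\sum_j\int_{s_j}^{2s_j}\frac{L(\min\{v,\Delta_0\})}{v^2}\,dv\le2I(\Delta_0).
\]
The left side of the second claim equals $\int_0^{t_k}\sqrt{L(\mathcal E(t))}\,dt\le\sum_jl_j\sqrt{L(s_j)}$. By Cauchy--Schwarz this is at most $\sqrt{17}\,\N$.
\end{proof}

The center $x$ may lie far outside $S(E)$. This is the reason for the second starting point in Algorithm~\ref{alg:trial}.

\begin{lem}\label{lem:accept}
If $E>0$, $h^2L(E)\le1$ and $T\ge C$, then $\mathrm{Trial}(h,T)$ is accepted with conditional probability at least $0.99$.
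\end{lem}

\begin{proof}
The convex set $\Omega=\{F\le F(y)\}$ lies in $S(E)$, so $\nabla F$ is $2K\lambda$-Lipschitz on it. Let $\hat y$ minimize $F$, and let $u\in\{x,y\}$ have the smaller value of $F$. Some point of the segment $[\hat y,x]$ has value exactly $F(u)$, and this point lies in $\Omega$. Hence $F(u)-F(\hat y)\le K\lambda\|x-\hat y\|^2$.

Apply Assumption~\ref{as:M} with $s=E$ to the run from $u$. With probability at least $0.99$ its output lies in $\Omega$ and, by strong convexity, satisfies $\|w-\hat y\|\le\|x-\hat y\|/(5K)$. Then
\[
\|\nabla F(w)\|\le\tfrac{2\lambda}5\|x-\hat y\|\le\tfrac\lambda2\|w-x\| .\qedhere
\]
\end{proof}

It remains to choose the pairs $(h,T)$. A rejection does not reveal whether $h$ was too large or $T$ too small, and the right $h$ changes with time. Algorithm~\ref{alg:main} keeps one \emph{lane} for each cutoff $T$ and gives work, in the form of tokens, to the lane with the largest step per iteration. All lanes act on the same state.

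\begin{algorithm}[ht]
\caption{Locally Adaptive Catalyst}\label{alg:main}
\begin{algorithmic}
\State \textbf{Input:} $x^0$, the method $\M$, an arbitrary guess $\hat L>0$.
\State Compute $t_0$ by Lemma~\ref{lem:init} and set $(y,z,t)=(x^0,x^0,t_0)$.
\For{epoch $m=5,6,\dots$}
\State Open lanes $j=5,\dots,m$, each with no tokens and zero credit.
\State Lane $j$ has cutoff $T_j=2^{m-j}$, step $b_j=t_0/2$ and quota $q_j=2^j/(6j^2)$.
\For{tick $r=1,\dots,2^m$}
\State Give one token to an open lane $i$ with the largest $b_i/T_i$, if any lane is open.
\If{this lane now holds $T_i$ tokens}
\State Spend them on $\mathrm{Trial}(b_i,T_i)$.
\State Add $1$ to the lane's credit on acceptance; subtract $1$ on rejection.
\State If the credit is $-1$, \emph{halve} $b_i$ and reset the credit to $0$.
\State If $b_i$ has been halved at least $2q_i$ times in this epoch, close the lane.
\EndIf
\For{each open lane $j$ such that $6j^2T_j$ divides $r$}
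\State \emph{Refresh} it: discard its tokens, reset its credit to $0$, and double $b_j$ if $2b_j\le t/2$.
\EndFor
\EndFor
\EndFor
\State \textbf{Output at any time:} the current $y$.
\end{algorithmic}
\end{algorithm}

We call the number of iterations of $\M$ plus the number of gradients computed by the envelope the \emph{work}. After initialization it is at most four times the number of ticks.

\begin{thm}\label{thm:main}
Let Assumptions~\ref{as:f} and~\ref{as:M} hold, let $0<\delta<1$, and put $\Lambda=2+\ln\frac{L_fR^2}{\eps\delta}$. With probability at least $1-\delta$, Algorithm~\ref{alg:main} has $f(y)-f_\star\le\eps$ at all times after work
\begin{equation}\label{eq:main}
O\Bigl(C\bigl(\N+\Lambda\ln^2\Lambda\bigr)+\bigl|\ln(\hat L/L_f)\bigr|\Bigr).
\end{equation}
If $K=1$, one may take $\Lambda=2+\ln(1/\delta)$. If, in addition, $\M$ is deterministic, the work is $O(C\N+|\ln(\hat L/L_f)|)$. The term containing $\hat L$ is absent when $t_0$ is computed from a known $R$.
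\end{thm}

\begin{proof}
The energy is nonincreasing and bounds $f(y)-f_\star$, so we follow the process only while $E>\eps$. Define the \emph{threshold} $\eta$ as the largest number $2^it_0$, $i\in\mathbb Z$, not exceeding $\min\{t/2,L(E)^{-1/2}\}$. It is nondecreasing in time. Write $\eta_k$ for its value after $k$ accepted trials, and put
\[
\Gamma=\log_2\bigl(24R\sqrt{L_f/\eps}\bigr).
\]
Since $L_fR^2\ge2\Delta_0$, we have $\Gamma\ge4$. By \eqref{eq:t0}, $\eta_0\ge1/(8\sqrt{L_f})$. By Lemma~\ref{lem:budget}, the number $t_0/2$ and all $\eta_k$ and $t_k$ lie in $[\eta_0,2^\Gamma\eta_0]$. Further, $1/\eta_k\le4/t_k+2\sqrt{L(E_k)}$ and $h_k/t_k\le40\log_2(t_{k+1}/t_k)$. Lemma~\ref{lem:budget} therefore gives
\begin{equation}\label{eq:B}
\frac{t_0}{\eta_0}+\sum_{k:\,E_k>\eps}\frac{h_k}{\eta_k}\le B:=4+160\Gamma+400\N .
\end{equation}

Let $T_\star$ be the power of two in $[C,2C)$. Let $j\ge5$ be the least integer with
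\begin{equation}\label{eq:j}
q:=q_j\ge\max\{16\Gamma,\,6\ln(1/\delta)\},\qquad 2^j>16B .
\end{equation}
Consider the epoch with $W=2^jT_\star$ ticks, in which lane $j$ has cutoff $T_\star$. We show that $E\le\eps$ at its end with probability at least $1-\delta$.

The halvings and refreshes of lane $i$ divide its history in this epoch into \emph{runs}. A run starts with no tokens and zero credit, and $b_i$ is constant during it. The lane is refreshed at most $q_i$ times and halved at most $2q_i+1$ times, so it has at most $3q_i+2$ runs.

\emph{Step 1: lane $j$ is rarely halved by chance.} Call a halving of $b_j$ \emph{unlucky} if $b_j\le\eta$ just before it. Let $U$ count the unlucky halvings made while $E>\eps$. Once $b_j\le\eta$ holds in a run, it holds until the run ends. From that moment, $99^{-\mathrm{credit}}$ is a nonnegative supermartingale by Lemma~\ref{lem:accept}. It starts at a value at most $1$ and must reach $99$ to cause a halving. So, given the past, each run ends in an unlucky halving with probability at most $1/99$. There are at most $4q$ runs, whence
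\[
\mathbb E\,e^U\le\Bigl(1+\frac{e-1}{99}\Bigr)^{4q}\le e^{0.07q},\qquad
\mathbb P(U>q/4)\le e^{-q/6}\le\delta .
\]
Suppose now that $U\le q/4$ and that $E>\eps$ at the end of the epoch. We derive a contradiction by counting ticks.

\emph{Step 2: lane $j$ stays open.} Both $b_j$ and $\eta$ lie on the grid $2^{\mathbb Z}t_0$. Thus a halving that is not unlucky leaves $b_j\ge\eta$, and so $b_j\ge2^{-U}\eta_0$ throughout. After $d$ halvings, $b_j\le2^{q-d+\Gamma}\eta_0$. Hence $d\le q+\Gamma+U<2q$.

\emph{Step 3: lane $j$ lags for at most half of the epoch.} Let $D=\max\{0,\log_2(\eta/b_j)\}$, an integer. Call a tick \emph{bad} if $D\ge1$ at its start, and \emph{good} otherwise. Initially $D\le\Gamma$. Increases of $\eta$ add at most $\Gamma$ to $D$ in total, and halvings add at most $U$. Between refreshes of lane $j$, $D$ does not decrease. A refresh at $D\ge1$ lowers it by one, because $2b_j\le\eta\le t/2$.

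The refreshes cut the epoch into periods of at most $W/q$ ticks. Every period that contains a bad tick, except possibly the last, ends with a decrease of $D$. So there are at most $2\Gamma+U+1\le q/2$ such periods, and at least $W/2$ ticks are good.

\emph{Step 4: counting the good ticks.} At a good tick, the lane $i$ that receives the token has $b_i/T_i\ge b_j/T_\star\ge\eta/T_\star$, that is,
\begin{equation}\label{eq:eff}
T_i\le T_\star b_i/\eta .
\end{equation}
We divide the tokens of good ticks into three groups.

(i) \emph{Tokens never spent, or spent on a trial that causes a halving.} Each run of lane $i$ has at most $T_i$ of them. Their number is at most
\[
\sum_{i}(3q_i+2)T_i\le W\sum_{i\ge5}\Bigl(\frac1{2i^2}+2^{1-i}\Bigr)\le\frac W4 .
\]

(ii) \emph{Other tokens that are spent under a larger threshold than the one under which they were issued.} Fix a value $\eta$ of the threshold, and let $t(\eta)$ be the largest $t_k$ with $\eta_k=\eta$. The tokens of this group issued under $\eta$ are all still held when the threshold leaves $\eta$. By \eqref{eq:eff}, they belong to lanes with $T_i\le T_\star t(\eta)/(2\eta)$. Lane $i$ holds at most $T_i$ tokens, and the cutoffs are distinct powers of two. So there are at most $T_\star t(\eta)/\eta$ such tokens. We have $t(\eta)\le t_0+\sum_{k:\eta_k\le\eta}h_k$. Summing over the dyadic values $\eta\ge\eta_0$ and using \eqref{eq:B} gives at most $2T_\star B$ tokens.

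(iii) \emph{The remaining tokens.} Call a trial \emph{efficient} if \eqref{eq:eff} holds when it starts. A token is spent in the run in which it was issued. Hence the tokens of this group pay for efficient trials that cause no halving. By \eqref{eq:B}, accepted efficient trials use at most $T_\star B$ tokens. The credit rule matches the rejected trials that cause no halving injectively to earlier accepted trials of the same run. If the rejected trial is efficient, so is its partner, since $\eta$ is nondecreasing. So this group has at most $2T_\star B$ tokens.

Altogether $W/2\le W/4+4T_\star B$. This means $2^j\le16B$, contradicting \eqref{eq:j}.

\emph{Step 5: the total work.} There are fewer than $2W$ ticks up to the end of this epoch, and \eqref{eq:j} gives $2^j=O(\N+\Lambda\ln^2\Lambda)$. Adding the cost of Lemma~\ref{lem:init} proves \eqref{eq:main}.

Now let $K=1$. Then $\N^2\ge L_fR^2/\Delta_0\ge2$. H\"older's inequality and Lemma~\ref{lem:geom}(b) give
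\[
\ln\frac{\Delta_0}\eps=\int_\eps^{\Delta_0}\Bigl(\frac{L(v)}{v^2}\Bigr)^{1/3}\Bigl(\frac1{\sqrt{vL(v)}}\Bigr)^{2/3}dv
\le I(\Delta_0)^{1/3}\rho(\Delta_0)^{2/3}\le(2\N^2)^{1/3}.
\]
Thus $\ln(L_fR^2/\eps)=O(\N^{2/3})$, and its contribution to $\Lambda\ln^2\Lambda$ is $O(\N)$. For a deterministic $\M$, take $\delta=1/2$.
\end{proof}

Since $\N\le\sqrt{L_fR^2/\eps}$, the theorem improves \eqref{eq:old} even for a constant profile.

\begin{cor}\label{cor:global}
If $K=1$ and $L\equiv L_f$, then with probability at least $1-\delta$ the work is
\[
O\Bigl(C\sqrt{L_fR^2/\eps}+C\Lambda\ln^2\Lambda+|\ln(\hat L/L_f)|\Bigr),\qquad\Lambda=2+\ln(1/\delta).
\]
\end{cor}

When $\Delta_0$ is very large, it is cheaper to cross the top levels by normalized gradient steps, whose analysis is classical \cite[Section~3.2]{nesterov}. For $\Delta\in[\eps,\infty]$ define, with the supremum taken over finite $s$,
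\begin{equation}\label{eq:Psi}
\Psi(\Delta)=\sup_{\eps\le s\le\Delta}\ \min\Bigl\{R\sqrt{I(s)},\ \frac{R^2}{\rho(s)^2}\Bigr\}.
\end{equation}
Note that $\Psi(\Delta_0)\le\N$ and $\Psi(\infty)\le R^2/\rho(\eps)^2$.

\begin{cor}\label{cor:warm}
Let $K=1$, let $R$ be known, and let function values be available. With no other information, one can find an $\eps$-solution with probability at least $1-\delta$ using work $O(C(\Psi(\Delta_0)+\Lambda\ln^2\Lambda))$, where $\Lambda=2+\ln(1/\delta)$. For a deterministic $\M$ the work is $O(C(1+\Psi(\Delta_0)))$.
\end{cor}

\begin{proof}
For $N=1,2,4,\dots$ do the following, keeping the best point found. From $x^0$, make $N$ steps $x^{k+1}=x^k-\gamma g_k$, where $\gamma=R/\sqrt N$ and $g_k=\nabla f(x^k)/\|\nabla f(x^k)\|$; stop if a gradient vanishes. Then run Algorithm~\ref{alg:main} for work $N$ from the best of $x^0,\dots,x^{N-1}$, with the distance bound $\sqrt2R$.

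Put $\nu_k=\ip{g_k}{x^k-x_\star}\ge0$. We have $\|x^{k+1}-x_\star\|^2=\|x^k-x_\star\|^2-2\gamma\nu_k+\gamma^2$. So all iterates are within $\sqrt2R$ of $x_\star$, and $\nu_k\le R/\sqrt N$ for some $k<N$. Let $s\le\Delta_0$ be the gap of the best iterate. By convexity $f(x_\star+\nu_kg_k)\ge f(x^k)$, so some point within distance $\nu_k$ of $x_\star$ has gap $s$. Lemma~\ref{lem:geom}(b) gives $\rho(s)^2\le2R^2/N$.

Suppose $N>2\Psi(\Delta_0)$ and $s>\eps$. Then $R^2/\rho(s)^2>\Psi(\Delta_0)$, and \eqref{eq:Psi} forces $R\sqrt{I(s)}\le\Psi(\Delta_0)$. By Theorem~\ref{thm:main}, the second stage succeeds once $N$ is a large enough multiple of the claimed bound. The costs of the rounds form a geometric series.
\end{proof}

\section{Applications}\label{sec:app}

We verify Assumption~\ref{as:M} for three standard methods. Let $\lambda\ge L(s)$, $F=F_{\lambda,x}$ and $F(u)\le f_\star+s$. Each method below decreases $F$, so its iterates stay in $S(s)$. We use Lemma~\ref{lem:geom}(a) and the inequality $\|\nabla F\|^2\ge2\lambda(F-\min F)$.

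\subsection{Steepest Descent}

Let $K=1$. Then $\nabla F$ is $2\lambda$-Lipschitz on $\{F\le F(u)\}$. A gradient step with step size $1/(2\lambda)$ decreases $F$ by at least $\|\nabla F\|^2/(4\lambda)$, so it halves the error. Exact line search does at least as well. Hence $C=6$ for both gradient descent and steepest descent.

\subsection{Random Coordinate Descent}

Suppose that within $S(s)$ the partial derivative $\partial_if$ is $\beta_i(s)$-Lipschitz along the $i$-th coordinate direction. As in \cite{nes12}, sample coordinates with fixed probabilities $\pi_i$; we require $\pi_i\ge1/(2n)$. Let $L$ be a profile with $L(s)\ge\max_i\beta_i(s)/(n\pi_i)$.

The $i$-th coordinate constant of $F$ is at most $3n\pi_i\lambda$. A step with step size $1/(3n\pi_i\lambda)$, or an exact coordinate minimization, therefore decreases $F$ in expectation by at least $\|\nabla F\|^2/(6n\lambda)$. So the expected error contracts by the factor $1-1/(3n)$. Count $n$ coordinate steps as one iteration of $\M$, so that a unit of work is comparable to $n$ partial derivatives. Markov's inequality gives $C=O(\ln(2K))$.

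With uniform sampling and the profile of the full gradient, $K=1$. In general one can take $K=n$, because the largest eigenvalue of the Hessian of a mollification of $f$ is at most its trace, and $\sum_i\beta_i(s)\le nL(s)$. For constant $\beta_i$ with average $\bar\beta$, the choice $\pi_i=(1+\beta_i/\bar\beta)/(2n)$ allows $L\equiv2\bar\beta$.

\subsection{Alternating Minimization}

Let $K=1$ and split the variables into $p$ blocks. Exact minimization over block $i$ decreases $F$ by at least $\|\nabla_iF\|^2/(4\lambda)$. With the Gauss--Southwell rule the error contracts by the factor $1-1/(2p)$. With a uniformly random block the same holds in expectation. Hence $C=O(p)$.

\subsection{Theoretical Guarantees}

Let $K=1$, fix the confidence level, and omit the initial line search. The three accelerated methods need $O(\N)$ steepest descent steps, $O(n\N)$ partial derivatives, and $O(p\N)$ block minimizations and gradients, respectively. The table evaluates $\N$ for three profiles.

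\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|}
\hline
$L(s)$ & global constant: $R\sqrt{L(\Delta_0)/\eps}$ & upper bound on $\N$\\ \hline
$L_f$ & $R\sqrt{L_f/\eps}$ & $R\sqrt{L_f/\eps}$\\ \hline
$Hs^a$, $0<a<1$ & $R\sqrt{H\Delta_0^a/\eps}$ & $R\sqrt{H/((1-a)\eps^{1-a})}$\\ \hline
$H_0+H_1s$ & $R\sqrt{(H_0+H_1\Delta_0)/\eps}$ & $R\sqrt{H_0/\eps+H_1\ln(e\Delta_0/\eps)}$\\ \hline
\end{tabular}
\end{center}

The middle column is what \eqref{eq:old} could give at best, with $\chi=1$ and no logarithms. The function $x^4$ belongs to the second row with $a=1/2$. The last row replaces the logarithm in the full-gradient and uniform coordinate bounds of \cite[Theorems~5 and~6]{lobanov} by its square root, and it does so without knowing $H_0$, $H_1$, $R$ or $\Delta_0$.

\section{Lower Bound}\label{sec:lower}

Fix a profile $L$ with $\rho(\eps)<\infty$; otherwise Lemma~\ref{lem:geom}(b) leaves only constant functions. Consider all differentiable convex $f$, in all dimensions, such that $f(0)-f_\star\le\Delta$, some minimizer has norm at most $R$, and $\nabla f$ is $L(v)$-Lipschitz on $S(v)$ for every $v>0$. A query at $x$ returns $f(x)$ and $\nabla f(x)$. Let $\mathrm{Comp}(\Delta)$ be the least $N$ for which some randomized algorithm, on every such $f$, has an $\eps$-solution among its first $N$ queries with probability at least $2/3$. The algorithm may know $L,R,\Delta,\eps$ and may query arbitrary points.

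\begin{thm}\label{thm:lower}
For every such profile, every $R>0$ and every $\Delta\in[4\eps,\infty]$,
\[
\tfrac1{2000}\,\Psi(\Delta/4)\le\mathrm{Comp}(\Delta)\le O(1+\Psi(\Delta)).
\]
In particular, $\mathrm{Comp}(\Delta)=\Theta(1+\Psi(\Delta))$ if $\Delta=\infty$ or $L(\Delta)=O(L(\Delta/4))$.
\end{thm}

\begin{proof}
The upper bound is Corollary~\ref{cor:warm} with gradient descent as $\M$. If $L(\Delta)\le DL(\Delta/4)$, then $I(\Delta)\le DI(\Delta/4)$, and hence $\Psi(\Delta)\le\sqrt D\,\Psi(\Delta/4)$. So the last sentence follows from the two bounds. For the lower bound, fix $s\in[\eps,\Delta/4]$ and an integer $N$ with
\begin{equation}\label{eq:N}
1\le N\le\tfrac1{2000}\min\{R\sqrt{I(s)},\,R^2/\rho(s)^2\}.
\end{equation}
Since $\mathrm{Comp}(\Delta)\ge1$, it suffices to show that $N$ queries are not enough.

\emph{Step 1: a scalar function.} Put $\ell(v)=L(\min\{v,s\})/3$. Let $\omega$ vanish on $(-\infty,0]$, and on $[0,\infty)$ let it be the inverse of
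\[
v\mapsto\int_0^v\Bigl(2\int_0^u\ell\Bigr)^{-1/2}du .
\]
This integral is finite because $2\int_0^u\ell\ge u\,\ell(u/2)$. The same inequality gives $r:=\omega^{-1}(s)\le\sqrt6\,\rho(s)$. The integral is unbounded in $v$ because $\ell$ is bounded.

We have $\omega'=(2\int_0^\omega\ell)^{1/2}$. So $\omega$ is convex and nondecreasing, $\omega'$ is Lipschitz and unbounded, and $\omega''=\ell(\omega)$ almost everywhere on $(0,\infty)$. In particular, $\omega'(a)\le a\,\ell(\omega(a))$ for $a>0$.

\emph{Step 2: the hard function.} Consider the levels $s_j=2^{-j}s\ge\eps$, $j\ge0$, and put $w_j=L(s_j)/s_j$. Comparison with the integrals over $[s_j/2,s_j]$ gives
\[
V:=\sum_jw_j\ge I(s)/2,\qquad\sum_jw_j^{-1/2}\le2\rho(s).
\]
Choose integers $0\le n_j\le Nw_j/V+1$ with sum $N$. Then
\begin{equation}\label{eq:alloc}
\sum_jn_j^2/w_j\le4N^2/I(s)+8\rho(s)^2 .
\end{equation}
For each $j$ take the $n_j$ numbers $4s_j-2ks_j/n_j$, $0\le k<n_j$. List all of them as $c_1>\dots>c_N$. If $c_i$ comes from level $j$, put
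\[
\sigma_i=s_j,\qquad d_i=\frac{2s_j}{n_j},\qquad
\alpha_i=\frac2{\sqrt{\ell(\sigma_i)d_i}},\qquad\beta_i=\alpha_i+\frac r{\sigma_i}.
\]
Then $c_i\le4\sigma_i$, $c_i-d_i\ge2\sigma_i$ and $c_{i+1}\le c_i-d_i$.

Let $e_1,\dots,e_N\in\R^n$ be orthonormal, and write $\xi_i=\ip{e_i}x$ and $a_+=\max\{a,0\}$. For $1\le k\le N$ define
\[
\Phi_k(x,\tau)=\tau+\omega(\|x\|-R-\tau)+\sum_{i\le k}\Bigl[\frac{\ell(\sigma_i)}2\bigl(\alpha_i(c_i-\tau)-\xi_i\bigr)_+^2+\omega\bigl(\beta_i(c_i-\tau)-\xi_i\bigr)\Bigr].
\]
Put $f_k(x)=\min_{\tau\ge0}\Phi_k(x,\tau)$ and $f=f_N$. Each $\Phi_k$ is jointly convex and continuously differentiable. Hence $f_k$ is convex and nonnegative. It is differentiable, because at every point it is touched from above by some $\Phi_k(\cdot,\tau)$.

\emph{Step 3: the radius and the gap.} Let $x_\star=\sum_i\beta_ic_ie_i$. For an index $i$ of level $j$ we have $\alpha_i^2c_i^2\le96n_j/w_j$. By \eqref{eq:alloc} and \eqref{eq:N},
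\[
\|x_\star\|^2\le192\sum_j\frac{n_j^2}{w_j}+32Nr^2\le\frac{768N^2}{I(s)}+1728N\rho(s)^2\le R^2 .
\]
Hence $\Phi_N(x_\star,0)=0$, so $x_\star$ is a minimizer and $f_\star=0$. Also $f(0)\le\Phi_N(0,c_1)=c_1\le\Delta$.

\emph{Step 4: the profile.} Fix $v>0$ and $\tau\ge0$, and consider the open convex set where $\Phi_N(\cdot,\tau)<v$. There every $\omega$-term is below $v$, so the corresponding $\omega''$ is at most $\ell(v)$. The other Hessian eigenvalues of the radial term equal $\omega'(a)/\|x\|$ with $a\le\|x\|$, and they are also at most $\ell(v)$.

Suppose that the $i$-th quadratic term is positive at a point of this set. We claim that $v>\sigma_i$. This is clear if $\tau\ge\sigma_i$. Otherwise $c_i-\tau\ge\sigma_i$, so the argument of the $i$-th $\omega$-term exceeds $r$, and $v>\omega(r)=s\ge\sigma_i$. Thus the quadratic terms have second derivative at most $\ell(v)$ as well. By orthonormality, the Hessian of $\Phi_N(\cdot,\tau)$ has norm at most $3\ell(v)\le L(v)$ almost everywhere on this set.

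Now take $x$ with $f(x)<v$ and a minimizing $\tau$. Near $x$, the majorant $\Phi_N(\cdot,\tau)$ shows that $\frac{L(v)}2\|\cdot\|^2-f$ lies above its tangent plane at $x$. A continuous function with this local property at every point of a convex open set is convex there. So both $f$ and $\frac{L(v)}2\|\cdot\|^2-f$ are convex on $\{f<v\}$. By mollification, $\nabla f$ is $L(v)$-Lipschitz on that set, and by continuity on its closure $S(v)$. Thus $f$ belongs to the class.

\emph{Step 5: one direction per query.} Let $\omega'(a_0)=1$, $\alpha=\min_i\alpha_i$, $d=\min_id_i$ and $\zeta=\alpha d/(4(c_1+R+a_0))\le\alpha$. We claim that
\begin{equation}\label{eq:chain}
|\xi_i|\le\zeta\|x\|\ \text{ for all }i\ge k
\quad\Longrightarrow\quad
f(x)=f_k(x)>\eps,\quad\nabla f(x)=\nabla f_k(x).
\end{equation}
Let $\tau\ge0$ minimize $\Phi_k(x,\cdot)$, so that $\partial_\tau\Phi_k\ge0$. All terms but the first are nonincreasing in $\tau$, so each has derivative at least $-1$. For the radial term this gives $\|x\|\le\tau+R+a_0$. Therefore
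\[
|\xi_i|/\alpha_i\le d/4+(\tau-c_1)_+\qquad(i\ge k).
\]
For the $k$-th quadratic term it gives $\tau\ge c_k-d_k/4-\xi_k/\alpha_k$. Hence $\tau\ge c_k-d_k/2$ when $\tau\le c_1$, and the same bound is trivial when $\tau>c_1$. Thus $f_k(x)\ge\tau>\eps$.

For $i>k$ we get $\tau-c_i\ge d_k/2+(\tau-c_1)_+\ge|\xi_i|/\alpha_i$. Since $\beta_i\ge\alpha_i$, both terms with index $i$ vanish at $(x,\tau)$. So $f(x)\le f_k(x)$. As $f\ge f_k$ everywhere, the values and the gradients agree at $x$. This proves \eqref{eq:chain}.

\emph{Step 6: random rotation.} Draw the frame $e_1,\dots,e_N$ uniformly. Fix the random bits of the algorithm, and answer its $k$-th query $x^k$ with $f_k$. Then $x^k$ depends only on $e_1,\dots,e_{k-1}$. Given these vectors, each $e_i$ with $i\ge k$ is uniform on the unit sphere of their orthogonal complement. Chebyshev's inequality gives
\[
\mathbb P\bigl(|\ip{e_i}{x^k}|>\zeta\|x^k\|\bigr)\le\frac1{\zeta^2(n-N)} .
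\]
Take $n\ge N+2N^2/\zeta^2$. With probability at least $1/2$, the hypothesis of \eqref{eq:chain} holds at all $N$ queries. In that case the run coincides with the run on $f$, and no query is an $\eps$-solution. By averaging, there is a fixed frame on which the algorithm fails with probability at least $1/2$.
\end{proof}

\begin{cor}\label{cor:H}
Let $L(s)=H_0+H_1s$ with $H_0,H_1>0$. If $\eps\le\min\{H_0/H_1,\,H_0R^2\}$ and $\Delta\in[4\eps,\infty]$, then
\[
\mathrm{Comp}(\Delta)=\Theta\Bigl(\sqrt{H_0R^2/\eps}+\min\Bigl\{\sqrt{H_1R^2\ln(1+H_1\Delta/H_0)},\ (H_1R^2)^{3/5}\Bigr\}\Bigr).
\]
\end{cor}

\begin{proof}
Since $L(4s)\le4L(s)$, it suffices to evaluate $\Psi(\Delta)$. Put $Q=\sqrt{H_0R^2/\eps}\ge1$, $\kappa=H_1R^2\le Q^2$ and $\mu(s)=\ln(1+H_1s/H_0)$. Direct integration gives
\[
R^2I(s)=Q^2+\kappa\ln(es/\eps)=\Theta(Q^2+\kappa\mu(s)),\qquad
\rho(s)=\frac2{\sqrt{H_1}}\operatorname{arsinh}\sqrt{H_1s/H_0}.
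\]
The level $s=\eps$ has $\mu(\eps)<1$ and contributes at least $Q/4$ to \eqref{eq:Psi}. Levels with $\mu(s)\le1$ contribute $O(Q)$. For $\mu(s)\ge1$ we have $R^2/\rho(s)^2=\Theta(\kappa/\mu(s)^2)$. Hence
\[
\Psi(\Delta)=\Theta\Bigl(Q+\sup_{1\le\mu\le\mu(\Delta)}\min\{\sqrt{\kappa\mu},\,\kappa/\mu^2\}\Bigr),
\]
where an empty supremum is zero. The two expressions in the minimum cross at $\mu=\kappa^{1/5}$, where both equal $\kappa^{3/5}$. This proves the claim when $\kappa\ge1$ and $\mu(\Delta)\ge1$. In the remaining cases both sides are $\Theta(Q)$.
\end{proof}

The $(L_0,L_1)$-smooth functions form a subclass with $H_1=O(L_1^2)$ \cite{lobanov}, and their complexity is of order $\sqrt{L_0R^2/\eps}+L_1R$ \cite{everest}. By Corollary~\ref{cor:H}, the larger class is polynomially harder when the initial gap is unrestricted: the second term becomes $(L_1R)^{6/5}$.

\section*{Conclusion}

A Catalyst envelope can follow the smoothness of shrinking sublevel sets without knowing this smoothness or the speed of its inner method. With a warm start, its dependence on the profile is optimal for the first-order oracle.

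The results have three limits. The lower bound concerns full gradients, so it does not show that the factors $n$ and $p$ in Section~\ref{sec:app} are necessary. Unlike the method of \cite{kuruzov}, the envelope neither exploits growth conditions nor treats composite terms. Finally, the absolute constants were chosen to keep the proofs short, and we make no claim about numerical performance.

\end{document}
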